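\documentclass[a4paper]{scrartcl}

\usepackage{amsthm}
\usepackage{amsmath,amssymb}
\usepackage{xspace}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\yes}{\textbf{yes}\xspace}
\newcommand{\OR}{\textsc{or}\xspace}
\newcommand{\containment}{\textup{NP}~$\subseteq$~\textup{coNP/poly}\xspace}
\newcommand{\coverILP}{\textsc{Cover ILP}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\num}[1]{\langle #1\rangle}

\title{On Polynomial Kernels for Integer Linear Programs: A Short Proof via Divisibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kratsch (ESA 2013) proved that feasibility of integer linear programs (ILPs), parameterized by the number of variables plus the number of constraints, has no polynomial kernelization or compression unless \containment, even with at most three variables per constraint and three constraints per variable. We give a short proof of this theorem. All inputs of a cross-composition are stored in one integer, in such a way that choosing an input means choosing a divisor. This choice is expressed by one equation, plus four inequalities for each bit of a single input. We also give a short proof of the second main result of that paper, the polynomial kernelization for covering ILPs with~$r$ variables per constraint and cost at most~$k$, and lower its number of constraints from~$\Oh(k^{r^2+r})$ to~$\Oh(k^r)$.
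\end{abstract}

\section{Introduction}\label{section:introduction}

This work revisits the question of how far an integer linear program (ILP) can be shrunk in polynomial time. In parameterized complexity the question is made precise by asking for a \emph{polynomial kernelization}, i.e., an efficient algorithm that outputs an equivalent instance of size polynomial in a chosen parameter (see Section~\ref{section:preliminaries}). Kratsch~\cite{Kratsch13} proved two main results on this question, one negative and one positive. Our aim is a simpler proof of the negative one. We treat the positive one briefly as well.

\textbf{ILP feasibility.} In the \textsc{Integer Linear Program Feasibility} (ILPF) problem we are given~$m$ linear equations and inequalities in~$n$ variables, with integer coefficients written in binary, and ask for a solution in~$\Z^n$. The problem is fixed-parameter tractable with parameter~$n$~\cite{Lenstra83}, but has no polynomial kernel for this parameter even with three variables per constraint, unless \containment~\cite{Kratsch13sparse}. If we parameterize by~$n+m$, then only the length of the coefficients is left to reduce. This can be done when the variables have small ranges~\cite{EtscheidKMR17}, but not in general.

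\begin{theorem}[Kratsch~\cite{Kratsch13}]\label{theorem:ilpf}
Unless \containment, there is no polynomial kernelization or compression for ILPF($n+m$). This remains true for instances with at most three variables in each constraint and at most three constraints containing each variable.
\end{theorem}

The only earlier proof that we know is the original one. It combines~$t$ instances of \textsc{Independent Set} on~$h$ vertices into one ILP. A variable~$p$ chooses an instance, and each vertex pair has a~$t$-bit constant whose~$p$-th bit says whether the pair is an edge of that instance. The work lies in reading this bit. Each constant is split into a low part, the bit, and a high part. Controlling these parts takes three multiplications by~$2^p$, and each multiplication is simulated by a chain of~$\Oh(\log t)$ conditional multiplications. The result has~$\Oh(h^2\log t)$ variables and constraints.

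Our proof (Section~\ref{section:lowerbound}) needs no instance index, no bit extraction, and no exponentiation gadget. We let the ILP guess a graph and then check that it is one of the inputs. If the inputs are written as numbers~$a_1,\ldots,a_t$, the guess is written as~$a$, and~$K$ is large, then
\[
a\in\{a_1,\ldots,a_t\}\quad\Longleftrightarrow\quad K+a\ \text{ divides }\ (K+a_1)\cdots(K+a_t).
\]
The product is a constant, and the bits of~$a$ are already variables of the ILP, so the test is easy to linearize. We obtain~$\Oh(h^2)$ variables and constraints, regardless of~$t$.

The ingredients are classical; our contribution is to use them for this composition. Coding finite sets by divisibility goes back to G\"odel's~$\beta$-function and to work on Hilbert's tenth problem~\cite{DavisPR61}. Closely related is the technique of storing the value of a polynomial at one huge point~$Z$ and dividing by~$Z-x$. It gives constant-time membership tests for finite sets on machines with integer division; see L\"urwer-Br\"uggemeier and Ziegler~\cite[Section~2]{LurwerZ07}, who credit it to Mansour, Schieber, and Tiwari and to Bshouty. Linearizing the product of a bit and a bounded variable is standard~\cite{Glover75}. From~\cite{Kratsch13} we keep the constraints that express independence, and the use of partial sums and copies for sparseness. We link the copies in a cycle, as Tovey~\cite{Tovey84} does for satisfiability.

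\textbf{Covering ILPs.} An instance of~$r$-\coverILP($k$) consists of a matrix~$A\in\N^{m\times n}$ with at most~$r$ nonzero entries per row, vectors~$b\in\N^m$ and~$c\in\N^n$, and the parameter~$k$. It asks for~$x\in\N^n$ with~$Ax\geq b$ and~$c^Tx\leq k$. Here~$r\geq 1$ is a constant. Kratsch~\cite{Kratsch13} obtains the following theorem with~$\Oh(k^{r^2+r})$ in place of~$\Oh(k^r)$, by a marking procedure on sunflowers of constraints. In Section~\ref{section:cover} we instead turn the constraints into sets, after which the textbook reduction for \textsc{Hitting Set} applies.

\begin{theorem}\label{theorem:cover}
Instances of~$r$-\coverILP($k$) can be reduced in polynomial time to~$\Oh(k^r)$ variables and constraints, and the problem has a polynomial kernelization.
\end{theorem}

\section{Preliminaries}\label{section:preliminaries}

We write~$\N=\{0,1,2,\ldots\}$, and all algorithms are deterministic. Let~$\mathcal{P}\subseteq\Sigma^*\times\N$ be a parameterized problem. A \emph{polynomial compression} for~$\mathcal{P}$ maps each instance~$(x,k)$ in polynomial time to an equivalent instance of some fixed decision problem, of size polynomial in~$k$. It is a \emph{polynomial kernelization} if the target problem is~$\mathcal{P}$ itself and the new parameter is also polynomial in~$k$.

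As in~\cite{Kratsch13}, the lower bound is proved in the framework of Bodlaender, Jansen, and Kratsch~\cite{BodlaenderJK11}, which rests on~\cite{BodlaenderDFH09,FortnowS11}.

\begin{definition}[\cite{BodlaenderJK11}]
A \emph{polynomial equivalence relation} is an equivalence relation on~$\Sigma^*$ that is decidable in polynomial time and splits the strings of length at most~$\ell$ into~$\ell^{\Oh(1)}$ classes. A language~$L$ \emph{\OR-cross-composes} into~$\mathcal{P}$ if, for some such relation, a polynomial-time algorithm maps any~$t$ equivalent strings~$x_1,\ldots,x_t$ to an instance~$(y,k)$ such that
\begin{enumerate}
\item $k$ is bounded by a polynomial in~$\max_i|x_i|+\log t$, and
\item $(y,k)\in\mathcal{P}$ if and only if~$x_i\in L$ for some~$i$.
\end{enumerate}
\end{definition}

\begin{theorem}[\cite{BodlaenderJK11}]\label{theorem:cc}
Suppose that an NP-hard language \OR-cross-composes into~$\mathcal{P}$ and that~$\mathcal{P}$ has a polynomial kernelization or compression. Then \containment.
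\end{theorem}

\section{A kernel lower bound from divisibility}\label{section:lowerbound}

This section proves Theorem~\ref{theorem:ilpf}. We first show that an ILP can choose a vector from a list, using a number of variables and constraints that does not depend on the length of the list.

\begin{lemma}\label{lemma:list}
Given~$a_1,\ldots,a_t\in\{0,1\}^N$ with~$N,t\geq 1$, we can compute in polynomial time a system of~$4N+1$ linear constraints, in variables~$e_1,\ldots,e_N$ and~$N+1$ auxiliary variables, such that~$e\in\Z^N$ extends to an integer solution if and only if~$e\in\{a_1,\ldots,a_t\}$.
\end{lemma}

\begin{proof}
For~$v\in\{0,1\}^N$ let~$\num{v}=\sum_{j=1}^N2^{j-1}v_j<2^N$ be the number with binary digits~$v$. Put
\[
K=2^{Nt}\qquad\text{and}\qquad D=\prod_{i=1}^t\bigl(K+\num{a_i}\bigr).
\]
Since~$D<(2K)^t$, these numbers have~$\Oh(Nt^2)$ bits and can be computed in polynomial time. The system has auxiliary variables~$y,z_1,\ldots,z_N$ and the constraints
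\begin{gather}
0\leq z_j\leq De_j,\qquad 0\leq y-z_j\leq D(1-e_j)\qquad\text{for }j=1,\ldots,N,\label{constraint:product}\\
Ky+\sum_{j=1}^N2^{j-1}z_j=D.\label{constraint:divisor}
\end{gather}

Consider an integer solution. As~$D>0$, the constraints~\eqref{constraint:product} force~$e_j\in\{0,1\}$. They give~$z_j=0$ if~$e_j=0$, and~$z_j=y$ if~$e_j=1$. Hence~$z_j=e_jy$, and~\eqref{constraint:divisor} says that~$(K+\num{e})\,y=D$. Modulo~$K+\num{e}$ we have~$K\equiv-\num{e}$, and therefore
\[
0\;\equiv\;D\;\equiv\;\prod_{i=1}^t\bigl(\num{a_i}-\num{e}\bigr)\pmod{K+\num{e}}.
\]
The last product has absolute value less than~$(2^N)^t=K$, so it is zero. Thus~$e=a_i$ for some~$i$.

Conversely, if~$e=a_i$, then~$y=D/(K+\num{e})$ is an integer between~$1$ and~$D$. Together with~$z_j=e_jy$ it satisfies~\eqref{constraint:product} and~\eqref{constraint:divisor}.
\end{proof}

The composition applies the lemma to the list of input graphs.

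\begin{lemma}\label{lemma:composition}
\textsc{Independent Set} \OR-cross-composes into ILPF($n+m$).
\end{lemma}

\begin{proof}
An instance is a graph on~$V=\{1,\ldots,h\}$ with~$h\geq2$, given by its adjacency matrix, together with an integer~$0\leq k\leq h$. It asks for an independent set of size at least~$k$. Call two instances equivalent if they agree in~$h$ and~$k$. Malformed strings form one more class, for which we output a fixed infeasible ILP. This is a polynomial equivalence relation. Let~$(G_1,k),\ldots,(G_t,k)$ be equivalent instances.

\textbf{Construction.} Let~$N=\binom{h}{2}$ and index the~$N$ coordinates by the vertex pairs~$uv$. Let~$a_i\in\{0,1\}^N$ be the characteristic vector of the edge set of~$G_i$. Take the system of Lemma~\ref{lemma:list} for~$a_1,\ldots,a_t$, and add variables~$x_v$ for~$v\in V$ with the constraints
\begin{equation}\label{constraint:independent}
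0\leq x_v\leq1\quad\text{for all }v,\qquad x_u+x_v+e_{uv}\leq2\quad\text{for all pairs }uv,\qquad\sum_{v\in V}x_v\geq k.
\end{equation}
This takes polynomial time and gives~$n+m=\Oh(h^2)$.

\textbf{Correctness.} By Lemma~\ref{lemma:list}, the ILP is feasible if and only if~\eqref{constraint:independent} has an integer solution with~$e=a_i$ for some~$i$. For~$e=a_i$, the constraints~\eqref{constraint:independent} say exactly that~$x$ is the characteristic vector of an independent set of size at least~$k$ in~$G_i$.
\end{proof}

It remains to make the ILP sparse.

\begin{lemma}\label{lemma:sparse}
Any ILPF instance can be turned in polynomial time into an equivalent one with~$\Oh(nm)$ variables and inequalities, in which each inequality has at most three variables and each variable is in at most three inequalities.
\end{lemma}

\begin{proof}
Write every constraint as one or two~$\leq$-inequalities. While some inequality~$\alpha_1x_1+\alpha_2x_2+\rho\leq\beta$ has more than three variables, where~$\rho$ is the sum of its other terms, replace it by
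\[
\alpha_1x_1+\alpha_2x_2\leq s\qquad\text{and}\qquad s+\rho\leq\beta
\]
for a new variable~$s$. These two imply the old inequality, and any old solution extends by~$s=\alpha_1x_1+\alpha_2x_2$. The first has three variables and the second has one fewer than before, so we end with~$\Oh(nm)$ inequalities of at most three variables each.

Next, if a variable occurs in~$d>3$ inequalities, give each occurrence its own copy and add~$x^{(1)}\leq x^{(2)}\leq\cdots\leq x^{(d)}\leq x^{(1)}$. These~$d$ inequalities force the copies to be equal, and each copy occurs three times. In total this adds~$\Oh(nm)$ variables and inequalities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:ilpf}]
Lemma~\ref{lemma:composition} followed by Lemma~\ref{lemma:sparse} is an \OR-cross-composition of the NP-hard \textsc{Independent Set} problem into ILPF($n+m$) whose outputs obey both sparseness bounds. Theorem~\ref{theorem:cc} gives both claims.\footnote{The theorem also holds for the form~$Ax\leq b$, $x\geq0$, with at most three nonzero entries in each row and column of~$A$. In the solutions exhibited above, all values, including the partial sums~$s$, have absolute value at most~$D+h$. So we may shift every variable by~$D+h$, which changes only right-hand sides, and then require~$x\geq0$.}
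\end{proof}

\section{A smaller reduction for row-sparse Cover ILP($\boldsymbol{k}$)}\label{section:cover}

This section proves Theorem~\ref{theorem:cover} and is independent of the previous one. We recall the standard reduction for~$r$-\textsc{Hitting Set}~\cite{FlumG06}. It uses the Sunflower Lemma~\cite{ErdosR60,FlumG06}: among more than~$d!\,(k+1)^d$ distinct sets of size~$d$, one can find in polynomial time~$k+2$ sets whose pairwise intersections all equal the same set~$C$.

\begin{lemma}\label{lemma:hitting}
Given~$k\geq1$ and a family~$\F$ of sets of size at most~$r$, we can find in polynomial time a subfamily~$\F'$ of~$\Oh(k^r)$ sets such that every set of size at most~$k$ that meets all members of~$\F'$ meets all members of~$\F$.
\end{lemma}

\begin{proof}
While there are more than~$d!\,(k+1)^d$ sets of some size~$d\leq r$, find~$k+2$ sets as above and delete one of them. The other~$k+1$ are disjoint outside~$C$. So a set of size at most~$k$ that meets all of them meets~$C$, and hence meets the deleted set.
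\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:cover}]
The case~$k=0$ is trivial, and if~$k$ exceeds the input length we return the input. Otherwise, delete each variable of cost zero along with all constraints containing it, since a large value for it satisfies them for free. Now every~$x\in\N^n$ of cost at most~$k$ has~$\sum_jx_j\leq k$. For such~$x$, the set
\[
H(x)=\{(j,\ell):0\leq\ell<x_j\}
\]
has size at most~$k$.

\textbf{Removing constraints.} Consider a constraint, and let~$J$ be the index set of its variables. For each assignment~$\alpha\in\{0,\ldots,k\}^J$ that violates it, form the set~$\{(j,\alpha_j):j\in J\}$. This set is disjoint from~$H(x)$ exactly when~$x_j\leq\alpha_j$ for all~$j\in J$. Since the coefficients are non-negative, a vector~$x$ of cost at most~$k$ satisfies the constraint if and only if~$H(x)$ meets all sets formed for it.

Apply Lemma~\ref{lemma:hitting} to the family~$\F$ of all these sets, of which there are at most~$m(k+1)^r$. For each member of~$\F'$ keep one constraint that produced it, and discard all other constraints. If~$x$ has cost at most~$k$ and satisfies the kept constraints, then~$H(x)$ meets all of~$\F'$, hence all of~$\F$, and so~$x$ satisfies every constraint. Variables that no longer occur can be set to zero and deleted. This leaves an equivalent instance with~$\Oh(k^r)$ constraints and variables.

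\textbf{Bounding the size.} We finish as in~\cite{Kratsch13}. Cap all costs at~$k+1$, and describe each constraint by~$J$ and the list of its violating assignments in~$\{0,\ldots,k\}^J$. This description has~$k^{\Oh(r)}$ bits. Deciding whether some~$x\in\{0,\ldots,k\}^n$ of cost at most~$k$ avoids all listed assignments is a problem in NP. A Karp reduction therefore turns the description into a \textsc{Vertex Cover} instance whose size and budget are polynomial in~$k$. For~$r\geq2$ this is an instance of~$r$-\coverILP($k$). For~$r=1$ the constraints are lower bounds on single variables, and we solve the instance directly.
\end{proof}

\section{Further results}\label{section:further}

Fomin and Golovach~\cite[Theorem~3]{FominG26} recently showed that the hypotheses of Theorem~\ref{theorem:cc} even imply~$\mathrm{NP}=\mathrm{coNP}$. Hence Theorem~\ref{theorem:ilpf} holds under the weaker assumption~$\mathrm{NP}\neq\mathrm{coNP}$, by either the original composition or ours.

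Lemma~\ref{lemma:list} also gives hardness for the class WK[1] of Hermelin et al.~\cite{HermelinKSWW15}, whose hard problems are conjectured to have no polynomial Turing kernels. Hardness refers to polynomial-time reductions that increase the parameter at most polynomially. W{\l}odarczyk~\cite{Wlodarczyk25} proved WK[1]-completeness of ILPF with non-negative variables when the parameter is the number of constraints plus the bit length of the matrix entries; there the number of variables is unbounded.

\begin{corollary}
ILPF($n+m$) is WK[1]-hard, even under the sparseness bounds of Theorem~\ref{theorem:ilpf}.
\end{corollary}

\begin{proof}
\textsc{Set Cover} asks whether at most~$\ell$ members of a family~$\F$ cover a universe~$U$. It is WK[1]-complete with parameter~$|U|$~\cite{HermelinKSWW15}. We may assume that~$\F\neq\emptyset$ and~$1\leq\ell\leq|U|$. Use~$\ell$ copies of the system of Lemma~\ref{lemma:list} to choose characteristic vectors~$e^{(1)},\ldots,e^{(\ell)}$ of members of~$\F$, and require~$\sum_{i=1}^{\ell}e^{(i)}_u\geq1$ for each~$u\in U$. This ILP is feasible exactly if a cover exists, and it has~$n+m=\Oh(|U|^2)$. Now apply Lemma~\ref{lemma:sparse}.
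\end{proof}

\section{Conclusion}\label{section:conclusion}

We have derived the kernel lower bound for ILPF($n+m$) from one observation: a single divisibility test lets an ILP with~$\Oh(N)$ variables and constraints choose from any given list of~$N$-bit strings. The same lemma shows that the problem is WK[1]-hard. We do not know whether it belongs to WK[1].

\end{document}
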